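# Linear $L_1$-approximation via Gaussian surface area: the logarithm is necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesenti, Slot and Wiedmer (2026) showed that concepts of Gaussian surface area at most $\Gamma$ have $\varepsilon$-approximations in $L_1$ of degree $O(\log(1/\varepsilon)\,\Gamma^2/\varepsilon^2)$. Their polynomial depends linearly on the concept. We ask how well any linear construction can do, and show that in dimension $n$ the optimal degree is $\Theta(\min\{n,\log(1/\varepsilon)\}\cdot\Gamma^2/\varepsilon^2)$. In high dimension their construction is therefore optimal among linear ones, including the logarithm. This remains true when polynomials are replaced by arbitrary features. We also show that plain Hermite truncation needs degree $\tilde\Theta(\Gamma^2/\varepsilon^4)$, which settles a point left open in their work. The exponent $4$ persists for every fixed summation method.

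## 1 Introduction

In *agnostic learning* under Gaussian marginals, a learner sees examples $(x,y)$ with $x\sim\mathcal N_n=\mathcal N(0,I_n)$ and arbitrary labels $y\in\{\pm1\}$. It must predict the labels with error at most $\varepsilon$ more than the best concept in a given class. If every concept is $\varepsilon$-close in $L_1(\mathcal N_n)$ to a polynomial of degree $d$, then polynomial regression achieves this in time $n^{O(d)}\mathrm{poly}(1/\varepsilon)$ [KKMS08]. Statistical query algorithms cannot do substantially better [DKPZ21]. This has motivated a search for general constructions of low-degree $L_1$-approximations.

#### Linear approximation schemes

Suppose that $f:\mathbb R^n\to\{\pm1\}$ has *Gaussian surface area* (GSA) at most $\Gamma$. Three constructions are compared in [PSW26].

1. The Hermite truncation $\Pi_df$ has error at most $\varepsilon$ at degree $O(\Gamma^2/\varepsilon^4)$ [KOS08].
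2. Convolving with a band-limited kernel before truncating gives the optimal degree $O(1/\varepsilon^2)$ for halfspaces [DKN10]. For general concepts it appears to lose a factor depending on $n$.
3. Applying the noise operator before truncating gives $\Pi_dT_\rho f$, for which degree $O(\log(1/\varepsilon)\,\Gamma^2/\varepsilon^2)$ suffices [PSW26]. This follows a construction of [FKV20] on the hypercube. The same operator is used in [DK26, TV26].

Each of these applies one linear operator to every concept. It is natural to ask *which linear operator is best*. On the circle, for instance, Fourier truncation loses a logarithm, and a smooth cutoff of the Fourier coefficients removes it. One might expect a better weighting of the Hermite coefficients to remove the logarithm in the third construction.

The question also has a statistical reading. An operator $\Lambda$ approximates all concepts to error $\varepsilon$ exactly when $|\langle y-\Lambda^*y,f\rangle|\le\varepsilon$ for all concepts $f$ and all label functions $y:\mathbb R^n\to[-1,1]$. So we are asking for the simplest linear smoother of the labels that preserves their correlation with every concept.

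#### Optimal degree bounds for linear schemes

We determine the optimal degree up to absolute constants, simultaneously in $n$, $\Gamma$ and $\varepsilon$. The second construction is optimal when $n\le\log(1/\varepsilon)$, and the third is optimal otherwise. Smooth cutoffs turn out to be polynomially worse. See Table 1.

| scheme | UB (previous) | required degree (this work) |
|---|---|---|
| best linear scheme on $\mathbb R^n$ | $O(\log(1/\varepsilon)\,\Gamma^2/\varepsilon^2)$ [PSW26] | $\Theta(\min\{n,\log(1/\varepsilon)\}\,\Gamma^2/\varepsilon^2)$ |
| Hermite truncation, any $n$ | $O(\Gamma^2/\varepsilon^4)$ [KOS08] | $\tilde\Theta(\Gamma^2/\varepsilon^4)$ |
| fixed summation method, $n\to\infty$ | $O(\Gamma^2/\varepsilon^4)$, as in [KOS08] | $\Gamma^2/\varepsilon^{4-o(1)}$ |

*Table 1: Degree needed to $\varepsilon$-approximate all concepts of GSA at most $\Gamma$. In each row, the best earlier lower bound we know of is $\Omega(\Gamma^2/\varepsilon^2)$ in high dimension, from polynomial threshold functions [DKPZ21].*

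Our lower bounds concern linear schemes for the full class of concepts of bounded GSA. They do not apply to approximations chosen nonlinearly, and so they are not lower bounds on the complexity of learning.

### 1.1 Main results

For $K\subseteq\mathbb R^n$, let $K_t$ be its closed $t$-neighborhood, and set
$$\mathrm{GSA}(K)=\lim_{t\downarrow0}\mathcal N_n(K_t\setminus K)/t .$$
Let $\mathcal C_n(\Gamma)$ consist of the functions $f=2\cdot\mathbf 1_K-1$ for which $K$ is Borel, $\partial K$ is a null set and $\mathrm{GSA}(K)\le\Gamma$. Norms and inner products are taken with respect to $\mathcal N_n$, and logarithms are natural.

A *linear scheme* is a bounded linear operator $\Lambda:L_2(\mathcal N_n)\to L_1(\mathcal N_n)$. It may depend on $n$, $\Gamma$ and $\varepsilon$, and its norm may be arbitrarily large. It has *degree* at most $d$ if its range consists of polynomials of degree at most $d$. Its error is
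$$\mathrm{err}_\Gamma(\Lambda)=\sup_{f\in\mathcal C_n(\Gamma)}\|f-\Lambda f\|_1 .$$
Throughout, $\Gamma\ge1$, and $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 1.1.** *For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, the smallest degree of a linear scheme with $\mathrm{err}_\Gamma(\Lambda)\le\varepsilon$ is*
$$\Theta\Big(\min\{n,\log(1/\varepsilon)\}\cdot\frac{\Gamma^2}{\varepsilon^2}\Big).$$

A scheme of degree $d$ has rank at most $(n+1)^d$. In high dimension, no other choice of features improves the order of the exponent.

**Theorem 1.2.** *Let $0<\varepsilon\le\varepsilon_0$, $d_*=\log(1/\varepsilon)\,\Gamma^2/\varepsilon^2$ and $n\ge d_*^2$. The smallest rank of a linear scheme with $\mathrm{err}_\Gamma(\Lambda)\le\varepsilon$ is $n^{\Theta(d_*)}$.*

#### Hermite truncation and summation methods

Write $\eta=\Gamma/\sqrt d$. The analysis of [KOS08] gives $\mathrm{err}_\Gamma(\Pi_d)=O(\sqrt\eta)$. It is left open in [PSW26, Section 4.1] whether $\Pi_d$ in fact performs as well as $\Pi_dT_\rho$. It does not, even on the real line.

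**Theorem 1.3.** *For every $n\ge1$ and all sufficiently small $\eta$,*
$$\mathrm{err}_\Gamma(\Pi_d)=\Omega\big(\sqrt\eta\,/\log^{3/4}(1/\eta)\big).$$
*Consequently, error $\varepsilon\le\varepsilon_0$ requires $d=\Omega\big(\Gamma^2/(\varepsilon^4\log^3(1/\varepsilon))\big)$.*

A *summation method* is given by a continuous, compactly supported $\psi:[0,\infty)\to\mathbb R$ with $\psi(t)=1+O(t)$ as $t\to0$. Its operator $\Lambda_d^\psi$ multiplies the Hermite coefficients of degree $k$ by $\psi(k/d)$. This covers Fejér, Riesz and de la Vallée Poussin means, as well as smooth cutoffs.

**Theorem 1.4.** *For every fixed summation method, as $\eta\to0$ and uniformly in $\Gamma\ge1$,*
$$\sup_n\ \mathrm{err}_\Gamma(\Lambda_d^\psi)=\eta^{1/2+o(1)} .$$

### Outline

Section 2 collects three lemmas. Section 3 proves Theorems 1.1 and 1.2. Section 4 discusses earlier work and states an analogue on the hypercube. The remaining proofs, including those of Theorems 1.3 and 1.4, are in Appendix A.

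## 2 Plane waves, surface area and Bernstein's inequality

### 2.1 Hermite analysis

We refer to [O'D14, Chapter 11] for background. Let $\varphi$ be the density of $\mathcal N_1$. Let $H_\alpha$ be the orthonormal Hermite polynomials, and put $\hat g(\alpha)=\langle g,H_\alpha\rangle$. The operator $\Pi_d$ keeps the coefficients with $|\alpha|\le d$, and $T_\rho H_\alpha=\rho^{|\alpha|}H_\alpha$. For complex functions, we extend operators linearly and $\langle g,h\rangle=\mathbb E[gh]$ bilinearly.

Write $e_\xi(x)=e^{i\langle\xi,x\rangle}$. For a unit vector $u$, the generating function of the Hermite polynomials gives
$$e_{Ru}(x)=e^{-R^2/2}\sum_{j\ge0}\frac{(iR)^j}{\sqrt{j!}}\,H_j(\langle u,x\rangle).\tag{1}$$

**Lemma 2.1.** *If $p$ is a real polynomial of degree at most $d$ and $|\xi|^2\ge12d$, then $|\langle p,e_\xi\rangle|\le e^{-|\xi|^2/8}\|p\|_1$.*

*Proof.* Hypercontractivity gives $\|p\|_4\le3^{d/2}\|p\|_2$, so $\|p\|_2\le3^d\|p\|_1$ by Hölder's inequality. If $Z$ is Poisson with mean $|\xi|^2$, then (1) shows that
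$$\|\Pi_de_\xi\|_2^2=\mathbb P(Z\le d)\le2^d\,\mathbb E\,2^{-Z}=2^de^{-|\xi|^2/2}.$$
By Cauchy–Schwarz, $|\langle p,e_\xi\rangle|\le e^{3d/2-|\xi|^2/4}\|p\|_1$. ∎

### 2.2 From concepts to smooth functions

A set of large surface area can be cut into pieces of surface area at most $\Gamma$. By linearity, a scheme that works for $\mathcal C_n(\Gamma)$ therefore approximates many other functions too.

**Lemma 2.2** (see Appendix A.1). *Suppose that $\mathrm{err}_\Gamma(\Lambda)\le\varepsilon$. Every bounded smooth $g:\mathbb R^n\to\mathbb R$ with $\|\nabla g\|_1=\mathbb E|\nabla g|<\infty$ satisfies*
$$\|g-\Lambda g\|_1\le\varepsilon\Big(2\|g\|_\infty+\frac6\Gamma\|\nabla g\|_1\Big).$$

### 2.3 A consequence of Bernstein's inequality

Bernstein's inequality says that $|V'(0)|\le(\deg V/L)\max_{[-L,L]}|V|$ for every complex polynomial $V$. From now on, $\delta=10^{-10}$.

**Lemma 2.3.** *Let $r\ge1$, and let $m_0,\dots,m_r\in\mathbb R$ satisfy $|1-m_k|\le(k+1)/8$. Suppose that*
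$$P(y)=\sum_{k=0}^r\binom rk m_k\Big(\frac{iy}r\Big)^k\quad\text{satisfies}\quad|P(y)|\le7(1+y^2)e^{8y^2/r}\quad(y\in\mathbb R).\tag{2}$$
*Then $|m_k|>\delta^k$ for some $k$ with $\delta r<k\le r$.*

*Proof.* Suppose not. Since $m_1\ge1/2$, we have $\delta r\ge1$. Hence $r\ge3$, and $m_3\ge1/2$ forces $\delta r\ge3$. Put $L=\sqrt\delta\,r$ and consider the polynomial
$$U(y)=y^{-2}\sum_{2\le k\le\delta r}\binom rk m_k\Big(\frac{iy}r\Big)^k.$$

We first show that $|U(y)|\le18e^{8y^2/r}$ on $[-L,L]$. For $|y|\le1$, we have $|U(y)|\le\sum_{k\ge2}|m_k|/k!\le2$. For $1\le|y|\le L$, the terms of $P$ with $k\le1$ contribute at most $3y^2$ in absolute value. The terms with $k>\delta r$ contribute at most
$$\sum_{k>\delta r}\frac{(\delta L)^k}{k!}\le\sum_{k>\delta r}\Big(\frac{e\delta L}k\Big)^k\le\sum_{k\ge1}(e\sqrt\delta)^k\le1 .$$
The bound on $U$ now follows from (2).

Let $V(y)=U(y)(1-y^2/L^2)^{\lceil8\delta r\rceil}$. On $[-L,L]$ the second factor is at most $e^{-8y^2/r}$, so $|V|\le18$ there. Moreover $\deg V\le17\delta r$. Bernstein's inequality gives
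$$\frac1{54}\le\binom r3\frac{m_3}{r^3}=|V'(0)|\le\frac{17\delta r}L\cdot18=306\sqrt\delta,$$
which is false. ∎

## 3 Proof of Theorems 1.1 and 1.2

The lower bounds have two steps. We first show that every accurate scheme must respond to some frequency of order $\sqrt{\min\{n,\log(1/\varepsilon)\}}\cdot\Gamma/\varepsilon$. We then show that schemes of small degree or rank cannot do so.

### 3.1 The symbol of a linear scheme

Let $u$ be uniform on the unit sphere of $\mathbb R^n$. For $w:\mathbb R\to\mathbb R$, write $w_u(x)=w(\langle u,x\rangle)$. The *symbol* of $\Lambda$ is
$$\sigma(R)=\mathbb E_u\langle\Lambda e_{Ru},e_{-Ru}\rangle=\sum_{w\in\{\cos(R\,\cdot),\ \sin(R\,\cdot)\}}\mathbb E_u\langle\Lambda w_u,w_u\rangle.\tag{3}$$
The mixed terms vanish because they are odd in $u$.

**Proposition 3.1.** *Suppose that $\mathrm{err}_\Gamma(\Lambda)\le\varepsilon\le1/100$. Let $\omega=\Gamma/(100\varepsilon)$, and let $r$ be an integer with $1\le r\le\min\{n,\log(1/\varepsilon)\}$. Then $|\sigma(\omega\sqrt k)|>\delta^k$ for some integer $k$ with $\delta r<k\le r$.*

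*Proof.* We verify the hypotheses of Lemma 2.3 for $m_k=\sigma(\omega\sqrt k)$. For the two functions $w$ in (3) with $R=\omega\sqrt k$, Lemma 2.2 gives $\|w_u-\Lambda w_u\|_1\le0.02+0.06\sqrt k$. The identity operator has symbol $1$, so
$$|1-m_k|\le0.04+0.12\sqrt k\le(k+1)/8 .$$
For later use, we also record that
$$\|\Lambda w_u\|_1\le2k\qquad(k\ge1).\tag{4}$$

Let $u_1,\dots,u_r$ be a uniformly random orthonormal system. Let $\theta_1,\dots,\theta_r$ be independent uniform phases, and put $c_j(x)=\cos(\omega\langle u_j,x\rangle+\theta_j)$. For $0<\alpha\le1/2$ and $t\in\mathbb R$, form the Riesz products
$$g=\prod_{j=1}^r(1+\alpha c_j),\qquad h=\prod_{j=1}^r(1+itc_j).$$

*Computing $\mathbb E\langle\Lambda g,h\rangle$.* For $S\subseteq[r]$ of size $k$,
$$c_S:=\prod_{j\in S}c_j=2^{-k}\sum_{s\in\{\pm1\}^S}e^{i\sum_js_j\theta_j}\,e_{\omega\sum_js_ju_j}.$$
Expand $\langle\Lambda c_S,c_{S'}\rangle$ and average over the phases. Only the terms with $S'=S$ and $s'=-s$ survive. Each vector $\sum_js_ju_j$ is uniform on the sphere of radius $\sqrt k$. Hence $\mathbb E\langle\Lambda c_S,c_{S'}\rangle$ equals $2^{-k}m_k$ if $S=S'$, and zero otherwise. With $P$ as in (2), this gives
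$$\mathbb E\langle\Lambda g,h\rangle=P(\alpha tr/2).$$

*Bounding $\mathbb E\langle\Lambda g,h\rangle$.* The function $g$ is positive, so averaging over the phases gives $\mathbb E\|g\|_1=1$. Our choice of $r$ and the orthonormality of the $u_j$ give
$$\|g\|_\infty\le(3/2)^r\le1/\varepsilon,\qquad|\nabla g|\le2\alpha\omega\sqrt r\cdot g .$$
By Lemma 2.2, $\mathbb E\|\Lambda g\|_1\le3+\alpha\sqrt r$. Since $\|h\|_\infty\le e^{rt^2/2}$, we obtain
$$|P(\alpha tr/2)|\le(3+\alpha\sqrt r)\,e^{rt^2/2}.$$

Given $y\ne0$, take $\alpha=\min\{2|y|/\sqrt r,\,1/2\}$ and $t=2y/(\alpha r)$. Then $rt^2/2=\max\{1/2,\,8y^2/r\}$, and so
$$|P(y)|\le\sqrt e\,(3+2|y|)\,e^{8y^2/r}\le7(1+y^2)e^{8y^2/r}.$$
By continuity this also holds at $y=0$. Thus (2) holds, and Lemma 2.3 applies. ∎

### 3.2 The lower bounds

*Proof of the lower bound in Theorem 1.1.* Let $\Lambda$ have degree $d$ and error at most $\varepsilon$. Take $r=\min\{n,\lfloor\log(1/\varepsilon)\rfloor\}$ and $\omega=\Gamma/(100\varepsilon)$. Suppose that $12d\le\delta r\omega^2$. For every $k>\delta r$, Lemma 2.1 and (4) give
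$$|\sigma(\omega\sqrt k)|\le4k\,e^{-k\omega^2/8}\le\big(4e^{-\omega^2/8}\big)^k\le\delta^k,$$
provided $\varepsilon_0$ is small enough. This contradicts Proposition 3.1. Hence $d>\delta r\omega^2/12$. ∎

*Proof of the lower bound in Theorem 1.2.* Let $\Lambda$ have rank $N$ and error at most $\varepsilon$. We first make its features square-integrable. By Auerbach's lemma, applied to its range with the $L_1$-norm,
$$\Lambda g=\sum_{j=1}^Na_j(g)v_j,\qquad\|v_j\|_1=1,\qquad|a_j(g)|\le\|\Lambda g\|_1 .$$
The complement of $G=\{\max_j|v_j|\le N/\varepsilon\}$ has measure at most $\varepsilon$. So the scheme $\Lambda'g=\mathbf 1_G\cdot\Lambda g$ has error at most $2\varepsilon$. Its features $v_j'=\mathbf 1_Gv_j$ satisfy $\|v_j'\|_2^2\le N/\varepsilon$.

We will apply Proposition 3.1 to $\Lambda'$, with $2\varepsilon$ in place of $\varepsilon$. Put
$$\omega=\frac\Gamma{200\varepsilon},\qquad r=\Big\lfloor\log\frac1{2\varepsilon}\Big\rfloor,\qquad q=\Big\lfloor\frac{\delta r\omega^2}{24}\Big\rfloor .$$
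Then $q=\Theta(d_*)$ and $2q\le\sqrt n$. Also, (4) holds for $\Lambda$ with this $\omega$.

Fix $\delta r<k\le r$, and let $w$ be $\cos(\omega\sqrt k\,\cdot)$ or $\sin(\omega\sqrt k\,\cdot)$. Lemma 2.1 bounds the functional $\langle\cdot,w\rangle$ on univariate polynomials of degree at most $2q$. Extending it to $L_1(\mathcal N_1)$ by Hahn–Banach gives a decomposition $w=w'+w''$. Here $\|w'\|_\infty\le e^{-k\omega^2/8}$, and $w''$ is orthogonal to those polynomials. In particular $\|w''\|_2\le2$. For independent uniform unit vectors $u,\tilde u$,
$$\mathbb E|\langle w''_u,w''_{\tilde u}\rangle|=\mathbb E\Big|\sum_{j>2q}\widehat{w''}(j)^2\langle u,\tilde u\rangle^j\Big|\le4\,\mathbb E\langle u,\tilde u\rangle^{2q}\le4\Big(\frac{2q}n\Big)^q\le4n^{-q/2}.$$
For $v\in L_2$, let $s_u$ be the sign of $\langle v,w_u''\rangle$. Then
$$\mathbb E_u|\langle v,w_u''\rangle|=\langle v,\mathbb E_u[s_uw_u'']\rangle\le2n^{-q/4}\|v\|_2 .$$
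Using this for each $v_j'$, together with (4), we find that the symbol $\sigma'$ of $\Lambda'$ satisfies
$$|\sigma'(\omega\sqrt k)|\le4k\Big(e^{-k\omega^2/8}+2N^{3/2}\varepsilon^{-1/2}n^{-q/4}\Big).$$

Suppose that $N\le n^{q/12}$. Since $n\ge\varepsilon^{-4}$, the second term in the parentheses is at most $2\varepsilon^{(q-1)/2}\le e^{-q}$. Since $q\ge\delta k\omega^2/48$, it follows that
$$|\sigma'(\omega\sqrt k)|\le8k\,e^{-\delta k\omega^2/48}\le\delta^k$$
for small enough $\varepsilon_0$. This contradicts Proposition 3.1, so $N>n^{q/12}$. ∎

### 3.3 The upper bounds

By [PSW26, Section 3],
$$\mathrm{err}_\Gamma(\Pi_dT_\rho)\le2\sqrt{\pi(1-\rho)}\,\Gamma+\rho^{d+1}.$$
With $1-\rho=\varepsilon^2/(16\pi\Gamma^2)$, this is at most $\varepsilon$ for some $d=O(\log(1/\varepsilon)\Gamma^2/\varepsilon^2)$. This gives the upper bound in Theorem 1.2, and in Theorem 1.1 for $n>\log(1/\varepsilon)$. For the remaining case we use a product version of the construction in [DKN10].

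**Proposition 3.2.** *If $\varepsilon\le\varepsilon_0$ and $n\le1/\varepsilon$, some linear scheme of degree $O(n\Gamma^2/\varepsilon^2)$ has error at most $\varepsilon$.*

*Proof.* Let $\kappa$ be the probability density proportional to $(\sin(y/4)/y)^4$. It is even and has finite variance $v$. It is also entire of exponential type $1$, so $\int|\kappa^{(j)}|\le1$ for all $j$, by the $L_1$ Bernstein inequality for such functions.

Put $s=C\Gamma/\varepsilon$ for a large absolute constant $C$. Let $Y$ have independent coordinates with density $s\kappa(s\,\cdot)$, and let $X\sim\mathcal N_n$ be independent of $Y$. Choose a ball $B$ with $\mathbb P(X+Y\notin B)\le\varepsilon/4$. Define
$$Sf(x)=\mathbb E\,(\mathbf 1_Bf)(x+Y),\qquad\Lambda=\Pi_dS,\qquad d=\lceil2ens^2\rceil .$$
The cutoff to $B$ makes $S$ bounded on $L_2(\mathcal N_n)$.

Let $f=2\cdot\mathbf 1_K-1\in\mathcal C_n(\Gamma)$. Then $\|\partial^\alpha Sf\|_\infty\le s^{|\alpha|}$. Gaussian integration by parts gives $\widehat{Sf}(\alpha)=\mathbb E[\partial^\alpha Sf]/\sqrt{\alpha!}$, so
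$$\|Sf-\Pi_dSf\|_2^2\le\sum_{k>d}\frac{(ns^2)^k}{k!}\le2^{-d}\le(\varepsilon/4)^2 .$$

It remains to show that $\mathbb E|f(X+Y)-f(X)|\le\varepsilon/2$. The event $A=\{|Y|\le1,\ |\langle X,Y\rangle|\le1\}$ fails with probability at most $2nv/s^2$. On $A$, the Gaussian density at $X$ is at most $e^{3/2}$ times the density at $X+tY$, for all $t\in[0,1]$. Integrating along the segment, we get for every Lipschitz $g$ that
$$\mathbb E\big[|g(X+Y)-g(X)|\mathbf 1_A\big]\le e^{3/2}\,\mathbb E|\langle\nabla g(X),Y\rangle|\le e^{3/2}\sqrt v\,\|\nabla g\|_1/s .$$
Apply this to $g_\tau=1-2\min\{1,\mathrm{dist}(\cdot,K)/\tau\}$. As $\tau\downarrow0$, we have $g_\tau\to f$ almost everywhere and $\limsup\|\nabla g_\tau\|_1\le2\Gamma$. Therefore
$$\mathbb E|f(X+Y)-f(X)|\le2e^{3/2}\sqrt v\,\Gamma/s+4nv/s^2\le\varepsilon/2 .\qquad∎$$

## 4 Comparison with previous work

### 4.1 Comparison to [KOS08] and [PSW26]

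The bound of [KOS08] passes from $L_1$ to $L_2$ by Cauchy–Schwarz. For halfspaces through the origin, [PSW26, Proposition 4.1] shows that this step is wasteful: the $L_1$-error of $\Pi_d$ is only $O(\log d/\sqrt d)$. Theorem 1.3 shows that in the worst case the step loses at most a power of a logarithm. The bad sets are unions of many short intervals in the Gaussian tail. They have little surface area, but truncation moves part of their $L_2$-mass to a neighborhood of the origin.

The same mechanism underlies Pollard's theorem that Hermite expansions can diverge in $L_p(\mathcal N_1)$ for $p\ne2$ [Pol48]. Similarly, Theorem 1.4 is related to the holomorphy of Hermite multipliers whose dilates are uniformly bounded on $L_p$, $p\neq2$ [HMM04]. Those results concern arbitrary $L_p$ inputs, whereas ours give rates for Boolean inputs of bounded GSA. The operator $\Pi_dT_\rho$ escapes Theorem 1.4 because its profile, roughly $\varepsilon^t\mathbf 1_{t\le1}$, changes with $\varepsilon$.

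### 4.2 Comparison to [DKN10]

It is observed in [PSW26, Section 4.2] that band-limited smoothing seems to lose a dimension-dependent factor. Proposition 3.2 bounds this factor by $O(n)$ for small $\varepsilon$. Theorem 1.1 shows that no choice of kernel does better. Indeed, if linear schemes of degree $C_n\Gamma^2/\varepsilon^2$ exist for all small $\varepsilon$, then $C_n=\Omega(n)$.

### 4.3 Comparison to [FKV20]

On $\{\pm1\}^n$ with the uniform measure, noise followed by truncation approximates every Boolean function of total influence at most $a$ with degree $O(a\log(1/\varepsilon)/\varepsilon)$ [FKV20]. This logarithm is also necessary for linear schemes.

**Proposition 4.1** (see Appendix A.4). *Let $a\ge8$, $0<\varepsilon\le1/100$ and $n\ge a\log(1/\varepsilon)/\varepsilon$. Let $\Lambda$ be a linear map from functions on $\{\pm1\}^n$ to polynomials of degree at most $d$. Suppose that $\|f-\Lambda f\|_1\le\varepsilon$ for every Boolean $f$ of total influence at most $a$. Then $d=\Omega(a\log(1/\varepsilon)/\varepsilon)$.*

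### 4.4 Related techniques

Averaging a linear operator over symmetries goes back to Marcinkiewicz and Berman (see [DL93]). Real and imaginary Riesz products are classical tools for lacunary series [Zyg59]. The near-orthogonality of ridge functions used for Theorem 1.2 is from [DKS17], and the Hahn–Banach step is as in [DKPZ21].

Heilman and Ivanisvili [HI26] use products of dilated cosines, and a Poisson estimate like the one in Lemma 2.1, to disprove heat smoothing for $1<p<2$. By duality, their result concerns best approximation in $L_q$ for $q>2$. Obstructions to Jackson's inequality in the uniform norm on the hypercube appear in [IVX24]. The ingredient specific to our setting is the height constraint in Lemma 2.2. It admits Riesz products with about $\log(1/\varepsilon)$ factors, and this is where the logarithm comes from.

## A Technical proofs

### A.1 From concepts to smooth functions

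*Proof of Lemma 2.2.* The constant concept $1$ belongs to $\mathcal C_n(\Gamma)$. Hence $\|\mathbf 1_K-\Lambda\mathbf 1_K\|_1\le\varepsilon$ whenever $2\cdot\mathbf 1_K-1\in\mathcal C_n(\Gamma)$. We use the standard fact that the GSA of a compact set with Lipschitz boundary is the integral of the Gaussian density over that boundary.

Let $K$ be compact with smooth boundary. We claim that, up to null sets, $K$ is a disjoint union of at most $1+6\,\mathrm{GSA}(K)/\Gamma$ compact sets with Lipschitz boundary and GSA at most $\Gamma$.

If $n=1$, then $K$ is a finite union of intervals, each of GSA at most $2/\sqrt{2\pi}<4/5$. Group them greedily into sets of GSA at most $\Gamma$. Every group except the last has GSA at least $\Gamma/5$, which proves the claim.

If $n\ge2$, let $\nu$ be the Gaussian surface measure on $\partial K$. Only countably many hyperplanes have positive $\nu$-measure, so we may choose a direction normal to none of them. Cut $\mathbb R^n$ orthogonally to this direction into $1+\lfloor6\,\mathrm{GSA}(K)/\Gamma\rfloor$ slabs of equal $\nu$-measure. By Sard's theorem, we can move the cuts slightly so that they are transversal to $\partial K$, while each slab keeps $\nu$-measure at most $\Gamma/5$. Each resulting piece of $K$ has Lipschitz boundary and GSA at most $\Gamma/5+2/\sqrt{2\pi}\le\Gamma$. This proves the claim.

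By linearity,
$$\|\mathbf 1_K-\Lambda\mathbf 1_K\|_1\le\varepsilon\big(1+6\,\mathrm{GSA}(K)/\Gamma\big).\tag{5}$$

If $g$ is smooth and compactly supported, then, as an integral in $L_2$,
$$g=\int_0^{\|g\|_\infty}\big(\mathbf 1_{\{g\ge s\}}-\mathbf 1_{\{g\le-s\}}\big)\,ds .$$
Almost all of these sets are compact with smooth boundary. By the coarea formula, their surface areas integrate to $\|\nabla g\|_1$. Integrating (5) proves the lemma for such $g$. In general, apply this to $g\cdot\chi(\cdot/R)$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near the origin, and let $R\to\infty$. ∎

### A.2 Hermite truncation

*Proof of Theorem 1.3.* By considering functions of one coordinate, we may assume $n=1$. All asymptotics are as $\eta\to0$. Note that $d\ge\eta^{-2}$. Define $a>0$ by $e^{-a^2/2}=a\eta$. Then $a^2\sim2\log(1/\eta)$ and $a^2\le\log d$.

Uniformly on $[0,a+1]$, the Plancherel–Rotach asymptotics [PSW26, Appendix A.4.1] give
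$$H_d(x)=\Big(\frac2{\pi d}\Big)^{1/4}e^{x^2/4}\Big(\cos\big(\sqrt d\,x-\tfrac{d\pi}2\big)+o(1)\Big).$$
The same formula holds for $H_{d+1}$ with $\sin$ in place of $\cos$. For $x\in[0,1]$ and $y\in[a,a+1]$, the Christoffel–Darboux formula therefore yields
$$\begin{aligned}\sum_{k\le d}H_k(x)H_k(y)&=\sqrt{d+1}\;\frac{H_{d+1}(y)H_d(x)-H_d(y)H_{d+1}(x)}{y-x}\\&=\sqrt{\frac2\pi}\;e^{(x^2+y^2)/4}\;\frac{\sin(\sqrt d(y-x))+o(1)}{y-x}.\end{aligned}$$

Fix a nonzero smooth $b:\mathbb R\to[0,1]$ supported in $[0,1]$, and let
$$g(y)=b\big(a(y-a)\big)\sin(\sqrt d\,y).$$
Then $\|g\|_\infty\le1$ and $\|g'\|_1=O(\sqrt d\,e^{-a^2/2}/a)=O(\Gamma)$.

For $x\in[0,1]$, the function $W_x(y)=b(a(y-a))\,e^{-y^2/4}/(y-x)$ satisfies
$$\int W_x\,dy=\Theta\big(a^{-2}e^{-a^2/4}\big),\qquad\int|W_x'|\,dy=O\big(a^{-1}e^{-a^2/4}\big).$$
Write
$$2\sin(\sqrt d(y-x))\sin(\sqrt d\,y)=\cos(\sqrt d\,x)-\cos(\sqrt d(2y-x)).$$
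Integrating by parts shows that the integral of the last cosine against $W_x$ is $O(a/\sqrt d)\int W_x\,dy$. Thus, uniformly for $x\in[0,1]$,
$$\Pi_dg(x)=\frac{e^{x^2/4}}{2\pi}\big(\cos(\sqrt d\,x)+o(1)\big)\int W_x\,dy .$$
Since $g$ vanishes on $[0,1]$, we get
$$\|g-\Pi_dg\|_1=\Omega\big(a^{-2}e^{-a^2/4}\big)=\Omega\big(a^{-3/2}\sqrt\eta\big).$$
By Lemma 2.2, the left-hand side is $O(\mathrm{err}_\Gamma(\Pi_d))$. This proves the first assertion.

If $\mathrm{err}_\Gamma(\Pi_d)\le\varepsilon$, then $\eta=O(\varepsilon)$ by Theorem 1.1, so the first assertion applies. It gives $\eta=O(\varepsilon^2\log^{3/2}(1/\varepsilon))$, which is the stated bound on $d$. ∎

### A.3 Summation methods

We allow real $d>0$. The first lemma shows that, in high dimension, a summation method can be tested on the line at every coarser scale.

**Lemma A.1.** *Let $\varepsilon=\sup_n\mathrm{err}_\Gamma(\Lambda_d^\psi)$ and $F=\mathbf 1_{[a,\infty)}$. For every integer $D\ge1$ and every $\tau\in\mathbb R$,*
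$$\Big|\sum_j\psi(Dj/d)\,\hat F(j)\,\hat e_\tau(j)\Big|\le\|F\|_1+\varepsilon\big(2+6\sqrt D\,\varphi(a)/\Gamma\big).$$

*Proof.* First let $F$ be a smooth monotone function with values in $[0,1]$ and compactly supported derivative. Put $Q_n=n^{-1/2}\sum_{l\le n}H_D(x_l)$. For $\rho\in[0,1]$, the bivariate central limit theorem gives
$$\langle T_\rho(F\circ Q_n),\,e_\tau\circ Q_n\rangle\longrightarrow\sum_j\rho^{Dj}\hat F(j)\hat e_\tau(j).$$
The left-hand sides are power series in $\rho$, bounded by $1$ on the unit disk. By Vitali's theorem, their coefficients converge. As $\psi$ has compact support, it follows that
$$\langle\Lambda_d^\psi(F\circ Q_n),\,e_\tau\circ Q_n\rangle\longrightarrow\sum_j\psi(Dj/d)\hat F(j)\hat e_\tau(j).$$

By the law of large numbers, $|\nabla Q_n|^2\to D$ in $L_1$. Hence $\|\nabla(F\circ Q_n)\|_1\to\sqrt D\|F'\|_1$. Lemma 2.2 now bounds the modulus of the last sum by $\|F\|_1+\varepsilon(2+6\sqrt D\|F'\|_1/\Gamma)$. Finally, let $F$ tend to $\mathbf 1_{[a,\infty)}$, so that $\|F'\|_1\to\varphi(a)$. ∎

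**Lemma A.2.** *Let $a\ge1$, $j\ge a^2$ and $F=\mathbf 1_{[a,\infty)}$. Then $\hat F(j)^2+\hat F(j+1)^2=\Omega(j^{-3/2}e^{-a^2/2})$.*

*Proof.* We use Sonin's classical argument. The function $u=H_je^{-x^2/4}$ solves $u''+qu=0$ with $q=j+\frac12-\frac{x^2}4$. On $[0,a]$, the function $q$ is decreasing and at least $3j/4$. So $u^2+(u')^2/q$, whose derivative is $-q'(u')^2/q^2$, is nondecreasing there.

We have $u'=(\sqrt jH_{j-1}-\frac x2H_j)e^{-x^2/4}$, and $H_l(0)^2=\Theta((l+1)^{-1/2})$ for even $l$. Comparing the values of $u^2+(u')^2/q$ at $0$ and at $a$ gives
$$\big(H_{j-1}(a)^2+H_j(a)^2\big)e^{-a^2/2}=\Omega(j^{-1/2}).$$
The lemma follows because $\hat F(j)=\varphi(a)H_{j-1}(a)/\sqrt j$. ∎

*Proof of Theorem 1.4.* For the upper bound, note that $(1-\psi(t))^2=O(1-e^{-t})$. For $f\in\mathcal C_n(\Gamma)$, [KOS08, Corollary 14] gives $1-\langle f,T_\rho f\rangle\le2\sqrt{\pi(1-\rho)}\,\Gamma$. Taking $\rho=e^{-1/d}$, we get $\|f-\Lambda_d^\psi f\|_2^2=O(\eta)$.

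For the lower bound, rescale $d$ so that the support of $\psi$ has right endpoint $1$. This changes $\eta$ by a constant factor. Suppose that, for some fixed $\beta\in(0,1/2]$, the error is at most $\eta^{1/2+\beta}$ along a sequence of pairs $(\Gamma,d)$ with $\eta\to0$. Put
$$M=\log(1/\eta),\qquad a=\sqrt{2M},\qquad D=\lfloor d/(4M)\rfloor,\qquad J=\lfloor d/D\rfloor .$$
Since $d\ge\eta^{-2}$, we have $J=(4+o(1))M$.

Let $F=\mathbf 1_{[a,\infty)}$ and $p_j=\psi(Dj/d)\hat F(j)/\sqrt\eta$. Then $p_j=0$ for $j>J$. Since $\|F\|_2^2=\|F\|_1\le\eta$, we also have $p_j=O(1)$. As $\sqrt D\varphi(a)\le\Gamma$, Lemma A.1 gives
$$\Big|\sum_{j\le J}p_j\hat e_\tau(j)\Big|\le9\eta^\beta\qquad(\tau\in\mathbb R).\tag{6}$$

We show that (6) forces the top coefficients $p_j$ to be small. Take $\tau=\sqrt J/z$ with $0<z<1$. By (1), the sum in (6) equals $\hat e_\tau(J)\,W(z)$, where
$$W(z)=\sum_{l=0}^Jp_{J-l}\,b_l\,(-iz)^l,\qquad b_l=\prod_{j=0}^{l-1}\sqrt{1-j/J}.$$
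By Stirling's formula,
$$|\hat e_\tau(J)|^2\ge\frac1{e\sqrt J}\exp\big(-J(z^{-2}-1+2\log z)\big).$$
Fix a nondegenerate compact interval $I\subset(1/2,1)$ on which $z^{-2}-1+2\log z\le\beta/8$. For small $\eta$, we then have $|W|\le\eta^{\beta/2}$ on $I$. On the closed unit disk, $|W|=O(M)$.

In the unit disk slit along $I$, the harmonic measure of $I$ is bounded below on the circle $|z|=1/2$. The two-constants theorem therefore gives $|W|\le\eta^\lambda$ on that circle for small $\eta$, where $\lambda=\lambda(\beta)>0$. For $l\le J/2$ we have $b_l\ge2^{-l/2}$, so Cauchy's estimate yields $|p_{J-l}|\le3^l\eta^\lambda$. With $\vartheta=\min\{1/4,\lambda/10\}$, we conclude that
$$|p_j|\le\eta^{\lambda/2}\qquad\text{for }(1-\vartheta)J\le j\le J.\tag{7}$$

On the other hand, $|\psi|$ is bounded away from zero on some fixed subinterval of $(1-\vartheta,1)$. For small $\eta$, there are consecutive indices $j,j+1$ in the range of (7) such that $Dj/d$ and $D(j+1)/d$ lie in this subinterval. Since $j\ge3J/4\ge a^2$, Lemma A.2 gives $p_j^2+p_{j+1}^2=\Omega(M^{-3/2})$. This contradicts (7). ∎

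### A.4 The hypercube

*Proof of Proposition 4.1.* Put $I(g)=\sum_l\mathbb E|g(x)-g(x^{\oplus l})|$, where $x^{\oplus l}$ is $x$ with bit $l$ flipped. Then $I(\mathbf 1_A)$ is the total influence of $2\cdot\mathbf 1_A-1$. We first prove an analogue of Lemma 2.2.

Give each $x\in A$ a weight equal to $2^{1-n}$ times its number of neighbors outside $A$. Each weight is at most $1$, and the total weight is $I(\mathbf 1_A)$. Greedily split the cube into at most $1+4I(\mathbf 1_A)/a$ lexicographic intervals $J$, each of weight at most $a/2$.

An initial lexicographic segment has total influence at most $\sum_l2^{1-l}\le2$, so $I(\mathbf 1_J)\le4$. Hence $I(\mathbf 1_{A\cap J})\le a/2+4\le a$. Summing over $J$ and then integrating over level sets, we get
$$\|g-\Lambda g\|_1\le\varepsilon\big(2\|g\|_\infty+4I(g)/a\big)\tag{8}$$
for every real function $g$.

Let $r=\lfloor\log(1/\varepsilon)\rfloor$ and $b=\lfloor a/(100\varepsilon)\rfloor$. Let $\chi_1,\dots,\chi_r$ be the parities of disjoint blocks of $b$ bits, and write $\chi_S=\prod_{j\in S}\chi_j$. Let $m_k$ be the average of $\langle\Lambda\chi_S,\chi_S\rangle$ over all $S$ of size $k$. Since $I(\chi_S)=2kb$, (8) gives $|1-m_k|\le(k+1)/8$.

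Let $Z\subseteq[r]$ contain each index independently with probability $\alpha$, and let $\theta_j$ be independent uniform signs. Put
$$g=\prod_{j\in Z}(1+\theta_j\chi_j),\qquad h=\prod_{j\in Z}(1+it\theta_j\chi_j).$$
Averaging over the signs and over $Z$ gives $\mathbb E\langle\Lambda g,h\rangle=P(\alpha tr)$, with $P$ as in (2).

We have $\|g\|_1=1$, $\|g\|_\infty\le1/\varepsilon$ and $I(g)=2b|Z|$. So (8) gives $\|\Lambda g\|_1\le3+|Z|$, and therefore
$$|P(\alpha tr)|\le\mathbb E\big[(3+|Z|)(1+t^2/2)^{|Z|}\big]\le\big(3+\alpha r+\alpha rt^2/2\big)e^{\alpha rt^2/2}.$$
Given $y\ne0$, take $\alpha=\min\{y^2/r,1\}$ and $t=y/(\alpha r)$. Then $\alpha rt^2=\max\{1,y^2/r\}$, and (2) follows.

By Lemma 2.3, $m_k\ne0$ for some $k>\delta r$. But $m_k=0$ whenever $kb>d$. Hence $d>\delta rb$. ∎
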